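# Impartial Solicitation of Cooperation Preferences for the Shapley Value: Thresholds, Algorithms and Applications

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cooperation preference aware Shapley value of Xie and Lui divides a payoff among $N$ players according to ratings in $[1,M]$. The players supply these ratings themselves, so they can profit by misreporting. We ask whether the value can be solicited *impartially*, so that no report affects its author's share under any payoff function. We take joining probabilities proportional to ratings, let every player report the whole rating profile, and study rules that map the reports to a distribution over orderings. We prove three asymptotically sharp results. First, for fixed $\varepsilon$ and large $N$, an impartial rule can reproduce the value on all unanimous reports if $M\le(1-\varepsilon)\sqrt{N\ln N}$, and cannot if $M\ge(1+\varepsilon)\sqrt{N\ln N}$. Second, the largest fraction of every share that an impartial rule can guarantee, on unanimous reports and in monotone games, is $(N+M)/(N+2M)+o(1)$. Third, if one report may move only an $o(N^{-1/2})$ fraction of the payoff, this guarantee is at most $1/(1+e^{-N\ln N/M^2})+o(1)$. A polynomial-time sampler attains the last bound.**

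***Index Terms*—Shapley value, cooperation preferences, impartial mechanisms, random order values.**

## I. Introduction

The Shapley value [1] pays each player her expected marginal contribution when the players arrive in a uniformly random order. Xie and Lui [2] bias this order by cooperation preferences. In their group-wise model, a player rates each coalition on a scale from $1$ to $M$, and a higher rating makes her more likely to join it next. The ratings come from the people who are being paid, which creates an incentive problem.

*Example 1 (Manipulation):* Three workers earn $10$ if all of them cooperate and nothing otherwise, so the last arrival receives everything. Let joining probabilities be proportional to ratings. If all ratings are $5$, each worker expects $10/3$. If worker 1 lowers her ratings to $1$, she is last with probability $\frac{10}{11}\cdot\frac56$ and expects about $7.58$.

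Partners often know one another's preferences even when the platform does not. The platform can therefore ask about a player without relying on her own answer. The obvious way of doing so distorts the value.

*Example 2 (A Single Referee):* Ask a random worker for everybody's ratings, and place her first so that she cannot help herself. Suppose any one worker can complete the task, so the first arrival receives everything. Each worker now gets one third, although a worker with rating $5$ against two ratings of $1$ should get $5/7$. Placing the referee last causes the same problem in Example 1.

We address three questions. *(1) When can the value be recovered exactly while no player has any effect on her own share? (2) How much of it can be recovered otherwise? (3) What does it cost to limit a player's effect on the shares of others?* In our setting each player reports the whole rating profile, the rule does not depend on the payoff function, and accuracy is measured on unanimous reports. Our contributions are as follows.

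- We prove a splicing inequality that holds for every randomized impartial rule. It implies that a player's probability of being first under one set of reports, plus her probability of being last under any other, is at most one.
- We construct a relay algorithm which shows that, on bounded rating scales, this is asymptotically the only obstruction. Exact recovery has the threshold $M=(1+o(1))\sqrt{N\ln N}$ (Theorem 1). For every $M$, the best multiplicative guarantee over monotone games is $(N+M)/(N+2M)+o(1)$ (Theorem 2).
- We determine the asymptotically best guarantee for rules in which each report has small influence, and attain it with a simple sampler (Theorem 3).
- We extend the constructions to pair-wise preferences of bounded local variation. For the illustrative pair-wise model of [2], we show that only about half of each share can be guaranteed at high sensitivity (Theorem 4).

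Section II formulates the problem and Section III gives the algorithms and bounds. Sections IV and V contain an extension and an application. Section VI discusses earlier work and Section VII concludes. Proofs are in the Appendix.

## II. The Model & Problem Formulation

### A. The Cooperation Preference Aware Shapley Value

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. A payoff function is a map $V:2^{\mathcal N}\to\mathbb R$ with $V(\emptyset)=0$. It is *monotone* if $V(C)\le V(D)$ whenever $C\subseteq D$. For an ordering $\sigma=(\sigma_1,\dots,\sigma_N)$, let $S_n^\sigma$ be the set of players that precede $n$. A distribution $\mu$ over orderings defines the value

$$\phi_n^\mu(V)=\sum_{C\subseteq\mathcal N\setminus\{n\}}\mu(S_n^\sigma=C)\,[V(C\cup\{n\})-V(C)].\tag{1}$$

Fix an integer $M\ge1$. A *rating profile* $R$ assigns a number $R_n(C)\in[1,M]$ to each coalition $C$ and each $n\notin C$. Starting from $C=\emptyset$, player $n$ joins next with probability $R_n(C)/\sum_{m\notin C}R_m(C)$, as in [2, Eq. (5)]. Let $\mu_R$ be the law of the resulting ordering.

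One may also let ratings depend on the order in which $C$ was formed. Our results hold with or without this freedom, because the constructions allow it and the impossibility proofs do not use it.

### B. Impartial Rules

Each player $n$ submits a *report* $r_n$, which is a complete rating profile. A *rule* $F$ maps $r=(r_1,\dots,r_N)$ to a distribution $F(r)$ over orderings and pays $\phi_n(V;r)=\phi_n^{F(r)}(V)$. We write $\mathbb P_r$ and $\mathbb E_r$ for probability and expectation under $F(r)$.

This form is forced by the usual axioms. By Weber's theorem [3], a value that satisfies efficiency, zero player and linearity, and is nonnegative on monotone games, has the form (1).

*Definition 1:* Let $F$ be a rule.

- $F$ is *impartial* if $\phi_n(V;r)$ does not depend on $r_n$, for every $n$ and every monotone $V$.
- Its *fidelity* is the largest $\rho\in[0,1]$ such that $\phi_n(V;R,\dots,R)\ge\rho\,\phi_n^{\mu_R}(V)$ for all $n$, all $R$ and all monotone $V$.
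- Its *influence* is the supremum of the change in $\sum_{n\in Z}\phi_n(V;r)$ caused by altering one report, over all $r$, all $Z\subseteq\mathcal N$ and all monotone $V$ with $V(\mathcal N)=1$.

For players who care only about their payment, impartiality is equivalent to truthful reporting always being a best response. Fidelity $\rho$ implies that, on unanimous reports, at most a $1-\rho$ fraction of a monotone game's payoff is misallocated.

*Proposition 1: A rule is impartial if and only if, for every $n$, the law of $S_n^\sigma$ does not depend on $r_n$. It has fidelity at least $\rho$ if and only if $\mathbb P_{(R,\dots,R)}(S_n^\sigma=C)\ge\rho\,\mu_R(S_n^\sigma=C)$ for all $n,C,R$.*

Thus impartiality extends to all payoff functions, and fidelity $1$ means that the value is reproduced exactly for all of them. The next proposition shows why we ask players about one another.

*Proposition 2: Suppose instead that each player reports only her own ratings, and fidelity is measured against the reported profile. Then an impartial rule has fidelity at most $N\big/\sum_{i=1}^N\frac{iM}{M+i-1}$. For fixed $M$, this tends to $1/M$ as $N\to\infty$.*

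### C. Problem Formulation

*Problem 1: Determine the supremum $\rho^*(N,M)$ of the fidelities of impartial rules. Decide when fidelity $1$ is attainable, and find the best fidelity of rules with small influence.*

## III. Impartial Algorithms

### A. A Splicing Inequality

For a nonempty set $Z$ of players, let $\mathrm{first}(Z)$ and $\mathrm{last}(Z)$ be its earliest and latest members in $\sigma$.

*Lemma 1: Let $F$ be impartial, let $r$ and $r'$ agree outside a nonempty set $Z$, and let $h$ be a nondecreasing function on subsets of $\mathcal N\setminus Z$. Then*

$$\mathbb E_r\,h\big(S^\sigma_{\mathrm{first}(Z)}\big)\le\mathbb E_{r'}\,h\big(S^\sigma_{\mathrm{last}(Z)}\setminus Z\big).$$

The idea is to switch each member of $Z$ from $r$ to $r'$ at the moment she arrives. Impartiality makes these pieces of different distributions fit together.

*Corollary 1: Let $F$ be impartial and $\emptyset\ne B\subsetneq\mathcal N$. For any reports $r$ and $r'$,*

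$$\mathbb P_r(B\text{ fills the first }|B|\text{ places})+\mathbb P_{r'}(B\text{ fills the last }|B|\text{ places})\le1.$$

### B. Clocks and Referees

**Clocks.** Let $E_1,\dots,E_N$ be independent exponential variables of mean one. Given $R$, the clock of player $n$ starts at $E_n$ and runs down at speed $R_n(C)$, where $C$ is the current coalition. She joins at the time $T_n(R)$ when it reaches zero. By memorylessness, the resulting ordering $\sigma(R,E)$ has law $\mu_R$. Moreover,

$$E_n/M\le T_n(R)\le E_n.\tag{2}$$

Hence $n$ precedes $m$ under *every* profile if $ME_n<E_m$. When clocks are used, we put

$$u=\arg\min_nE_n,\qquad v=\arg\max_nE_n,\qquad A=\{n:E_n\le ME_u\}.$$

By (2), the set $A$ contains $u$ and all her predecessors, under every profile.

**Referees.** Select a player $d$ and an end of the ordering without looking at the reports. Draw an ordering using no report other than $r_d$, and move $d$ to the selected end. Such a rule is impartial. So is any mixture of impartial rules with fixed weights.

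Moving $d$ to the front preserves $S_n^\sigma$ for all $n$ behind her. Moving her to the back preserves it for all $n$ in front of her. A *random referee* chooses $d$ and the end uniformly. On unanimous reports she therefore preserves each predecessor set with probability at least

$$\kappa=\frac{N-1}{2N}.\tag{3}$$

### C. A Relay Algorithm

A referee $u$ placed first can arrange everything that should happen after her arrival. The difficulty is to put her rightful predecessors back in front of her. Other players must decide this move, and it must not change their own predecessor sets. Algorithm 1 does so from the following input.

*Definition 2:* A *relay scheme* consists of a random pair $(u,L)$ with $u\in L\subsetneq\mathcal N$, whose law does not depend on the reports, and a distribution $\nu_R^{u,L}$ over orderings for each $R$ and each value of $(u,L)$. We require:

1. Under $\nu_R^{u,L}$ we always have $S_u^\sigma\subseteq L$.
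2. For all $R,R'$, there is a coupling of $\sigma\sim\nu_R^{u,L}$ and $\sigma'\sim\nu_{R'}^{u,L}$ in which the player $\sigma_1$ precedes, in $\sigma'$, some player outside $L$.

For $R=R'$ we always use the coupling $\sigma=\sigma'$. It satisfies condition 2 because $\sigma_1\in L$.

---
**Algorithm 1** Relay Algorithm

**Require:** A relay scheme and reports $r$. **Ensure:** An ordering $\tau$.

1. Draw $(u,L)$ and $\sigma'\sim\nu_{r_u}^{u,L}$. Let $\tau$ be $\sigma'$ with $u$ moved to the front. List the players outside $L$ as $w_1,\dots,w_m$ in the order of $\tau$, and put $w_0=u$.
2. Put $R=r_{w_m}$. Draw $\sigma$ given $\sigma'$ from the coupling for $(R,r_u)$, and put $x=\sigma_1$. Let $j\in\{0,\dots,m-1\}$ be smallest such that $w_{j+1},\dots,w_m$ all report $R$.
3. If $x\ne u$ and $x$ is behind $w_j$ in $\tau$, move $x$ to just in front of $w_j$.
4. If $x\ne u$ and $r_x=R$, move all members of $S_u^\sigma$ that are behind $w_j$ in $\tau$ to just in front of $w_j$, keeping their order.
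5. If some member of $L$ who precedes $w_m$ in $\sigma'$ has a report different from $r_u$, move $w_m$ to the end of $\tau$.
---

For an illustration, take $N=4$, $u=2$, $L=\{1,2,3\}$, unanimous reports and $\sigma'=(3,1,2,4)$. Steps 1, 3 and 4 give $(2,3,1,4)$, $(3,2,1,4)$ and $(3,1,2,4)$. If player 3 alone changes her report, Step 4 is skipped. The output changes, but she is still first.

*Lemma 2: Algorithm 1 is impartial. If all players report $R$, it outputs $\sigma'$.*

*Theorem 1: Fix $\varepsilon\in(0,1)$ and let $N$ be sufficiently large.*

*(a) If $M\le(1-\varepsilon)\sqrt{N\ln N}$, there is an impartial rule with $F(R,\dots,R)=\mu_R$ for every $R$.*

*(b) If $M\ge(1+\varepsilon)\sqrt{N\ln N}$, then $\rho^*(N,M)<1$.*

Below the threshold, the rule recovers the whole distribution over orderings. The threshold comes from comparing two probabilities. An eager player is first with probability about $M/N$, and a reluctant one fails to be last with probability about $(\ln N)/M$. Corollary 1 requires the former to be at most the latter.

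*Theorem 2: Let $\theta=\frac{M-1}{M+N-1}$. For all $N\ge2$ and $M\ge1$,*

$$\Big(1+\frac{N+1}{N-1}\,\theta\Big)^{-1}\le\rho^*(N,M)\le\Big(\frac{M}{M+N-1}+\prod_{k=1}^{N-1}\frac{kM}{kM+1}\Big)^{-1}.\tag{4}$$

*Consequently, uniformly in $M$,*

$$\rho^*(N,M)=\frac{N+M}{N+2M}+O\Big(\sqrt{\tfrac{\ln N}{N}}\Big).$$

Exactness is lost near $\sqrt{N\ln N}$, but the loss stays negligible until $M$ is of order $N$. For large $N$, the best fidelity is about $2/3$ at $M=N$ and about $1/2$ when $M\gg N$.

### D. A Low-Influence Algorithm

In Algorithm 1, a single dissenter can block a move. Algorithm 2 instead reads at most two reports, chosen at random.

---
**Algorithm 2** Two-Referee Algorithm

**Require:** Reports $r$. **Ensure:** An ordering.

1. Draw clocks $E$. Accept them if $E_v\le M^2E_u$, and otherwise accept them with probability $\kappa$. Repeat until acceptance.
2. If $E_v>M^2E_u$, give each $n\in A$ the time $T_n(r_v)$ and each $n\notin A$ the time $T_n(r_u)$. Output the players in order of time, breaking ties by index.
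3. Otherwise choose $d$ uniformly. Output $\sigma(r_d,E)$ with $d$ moved to a uniformly chosen end.
---

The algorithm draws at most four clock vectors in expectation and evaluates $O(N^2)$ ratings. It can serve as the sampling oracle in the Monte Carlo estimator of [2, Algorithm 1].

*Theorem 3: (a) Algorithm 2 is impartial, has influence at most $2/N$, and has fidelity at least $\big(1+\frac{N+1}{N-1}\delta\big)^{-1}$, where*

$$\delta=\prod_{j=1}^{N-1}\frac{(M^2-1)j}{(M^2-1)j+N}=e^{-N\ln N/M^2}+o(1)\tag{5}$$

*uniformly in $M$ as $N\to\infty$.*

*(b) For any $M=M(N)$, every sequence of impartial rules with influence $o(N^{-1/2})$ has fidelity at most $1/(1+e^{-N\ln N/M^2})+o(1)$.*

### E. Discussions

**Cost of small influence.** Suppose $\sqrt{N\ln N}\ll M\ll N$. Unrestricted impartial rules then have optimal fidelity $1-o(1)$, while rules of influence $o(N^{-1/2})$ cannot exceed $1/2+o(1)$.

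**Computation.** Theorems 1 and 2 assert the existence of rules. We claim polynomial running time only for Algorithm 2.

## IV. Extensions

In the pair-wise model of [2], a report is a weight matrix $W$. It determines $\mu(\sigma)\propto e^{\alpha\Upsilon(\sigma)}$, where $\alpha$ is a fixed sensitivity. The illustrative choice in [2, Eqs. (7), (8)] is

$$\Upsilon(\sigma)=\sum_{k=1}^N\exp\Big(\sum_{m,n\in\{\sigma_1,\dots,\sigma_k\}}w_{mn}\Big).\tag{6}$$

The local variation $\|\mu\|_{LV}$ is the largest factor by which exchanging two players changes $\mu(\sigma)$. Definition 1 applies with these reports in place of rating profiles.

*Theorem 4: (a) If every admissible report has $\|\mu\|_{LV}\le M$, then Theorem 1(a), the lower bound in (4) and Theorem 3(a) hold for the pair-wise model.*

*(b) Let $N\ge4$, let $\Upsilon$ be given by (6), and admit all weights in $[0,1]$. The best fidelity of an impartial rule is at least $\frac12-\frac1{2N}$ for every $\alpha$, and at most $\frac12+o(1)$ as $\alpha\to\infty$.*

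In particular, for large $N$, exact impartial solicitation is possible throughout the rapid mixing regime of [2, Theorem 3], where $\|\mu\|_{LV}\le2$.

## V. Applications

Consider the ISP settlement game of [2], in which a unit revenue is earned only if all ISPs participate. Take a five-point scale and $N=24$, and suppose all true ratings are $5$. Under direct solicitation, an ISP that reports $1$ raises its share from $1/24$ to $\prod_{k=1}^{23}\frac{5k}{5k+1}\approx0.49$.

Under Algorithm 2 it gains nothing. For $M=5$, Theorem 3 gives the following guarantees on unanimous reports. They hold for every rating profile and every monotone game, including this one.

| $N$ | $\delta$ | Guaranteed fraction of each share |
|---|---|---|
| 24 | $1/24$ | $0.956$ |
| 48 | $1/1176$ | $0.999$ |
| 96 | $1/3764376$ | $1-3\cdot10^{-7}$ |

If $k$ ISPs deviate from the common report, the total share of any group changes by at most $2k/N$.

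## VI. Related Work

**Asymmetric values.** Random order values were characterized by Weber [3]. Kalai and Samet [4] describe weighted values through random arrival times, and our clocks are a standard state-dependent version of that device. Xie and Lui [2] and Lee et al. [5], [6] build distributions over orderings from preferences or priorities that are given as inputs. Our question concerns the incentives of those who supply the inputs.

**Impartial mechanisms.** De Clippel, Moulin and Tideman [7] introduced the combination of impartiality and consensus. They achieve both when four or more agents divide one dollar and report the relative shares of the others. We require both for all payoff functions at once. The idea of letting one part of a group decide about another is familiar from impartial selection [8], [9].

Kahng et al. [10] and Cembrano, Fischer and Klimm [11] study rankings in which an agent cannot affect her own *position*. In [11], unanimous rankings are reproduced for $N\ge5$ by three decisive agents, each placed by the other two. Our referees follow the same principle. However, marginal contributions depend on who the predecessors are, so position impartiality does not suffice here.

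The closest notion is that of Berga and Gjorgjiev [12] and Alcalde-Unzu, Berga and Gjorgjiev [13], under which an agent cannot affect her comparison with anyone else. This is the deterministic case of our notion. As summarized in [11], it is incompatible with every agent being able to reach every position, and positive results follow from fixing one agent's position. Corollary 1 is a randomized, quantitative form of that obstruction, and the single referee is essentially that construction. Changing reports one at a time is also a standard argument, used for example in [11]. To our knowledge, the splicing inequality, the relay algorithm and the sharp bounds are new.

## VII. Conclusion

When the players know one another's ratings, the group-wise value with proportional joining probabilities can be solicited exactly and impartially up to the scale $(1+o(1))\sqrt{N\ln N}$. We also determined the asymptotically optimal fidelity at every scale, with and without small influence.

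Three limitations remain. Impartiality makes players indifferent among their reports and does not prevent collusion. Fidelity is measured on unanimous reports, which presumes shared knowledge. Finally, we do not know whether exact recovery up to the threshold is possible in polynomial time.

## Appendix

### A. Proofs of Propositions 1 and 2

Both conditions in Proposition 1 are sufficient by (1). For necessity, take $n\notin C$ and the monotone game $V(D)=\mathbf 1\{D\supsetneq C\}$. The marginal contribution of $n$ is one at $C$ and zero elsewhere, so her share is the probability that $S_n^\sigma=C$.

For Proposition 2, let all players except $n$ use rating $1$. Fix $C\not\ni n$ with $|C|=N-i$, and let $n$ rate $C$ at $M$ and all other coalitions at $1$. Then

$$\mu_R(S_n^\sigma=C)=\binom Ni^{-1}\frac M{M+i-1}.$$

An impartial rule uses one law for $S_n^\sigma$ under all these reports. That law must give each $C$ at least $\rho$ times the displayed probability. Summing over $C$ gives $1\ge\rho\sum_{i=1}^N\frac iN\cdot\frac M{M+i-1}$. ∎

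### B. Proofs of Lemma 1 and Corollary 1

For $U\subseteq Z$, let $r^U$ equal $r'$ on $U$ and $r$ elsewhere. For $z\in Z\setminus U$, put

$$a(U,z)=\mathbb E_{r^U}\big[h(S_z^\sigma\setminus Z)\,\mathbf 1\{S_z^\sigma\cap Z=U\}\big].$$

By impartiality, this expectation is unchanged if $r^U$ is replaced by $r^{U\cup\{z\}}$.

Fix $\emptyset\ne U\ne Z$. Let $I$ be the event that $U$ consists of the $|U|$ earliest members of $Z$. On $I$, let $z^-=\mathrm{last}(U)$ and $z^+=\mathrm{first}(Z\setminus U)$. Since $z^-$ precedes $z^+$,

$$\sum_{z\in U}a(U\setminus\{z\},z)=\mathbb E_{r^U}\big[\mathbf 1_I\,h(S^\sigma_{z^-}\setminus Z)\big]\le\mathbb E_{r^U}\big[\mathbf 1_I\,h(S^\sigma_{z^+}\setminus Z)\big]=\sum_{z\in Z\setminus U}a(U,z).$$

Put $a_k=\sum_{|U|=k}\sum_{z\in Z\setminus U}a(U,z)$. Summing the inequality over $|U|=k$ gives $a_{k-1}\le a_k$ for $1\le k<|Z|$. The two sides of Lemma 1 are $a_0$ and, using impartiality once more, $a_{|Z|-1}$. This proves the lemma.

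For the corollary, let $Z=\mathcal N\setminus B$, and let $r''$ equal $r$ on $B$ and $r'$ on $Z$. Lemma 1 with $h(C)=\mathbf 1\{C=B\}$ gives

$$\mathbb P_r(B\text{ fills the first places})\le\mathbb P_{r''}(\text{some member of }Z\text{ follows }\mathrm{last}(B)).$$

Reversing all output orderings preserves impartiality. Apply Lemma 1 to the reversed rule and the reports $r'',r'$, with $B$ in the role of $Z$ and $h(C)=\mathbf 1\{C\neq\emptyset\}$. It bounds the right side by

$$\mathbb P_{r'}(\text{some member of }Z\text{ follows }\mathrm{first}(B))=1-\mathbb P_{r'}(B\text{ fills the last places}).\qquad∎$$

### C. Proof of Lemma 2

On unanimous reports we have $\sigma=\sigma'$ and $j=0$. Steps 3 and 4 undo the move of Step 1, and Step 5 does nothing.

For impartiality, condition on $(u,L)$. Note that $x\in L$, and that $x$ precedes $w_m$ in $\sigma'$ by Definition 2. There are four cases.

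*Player $u$.* If the reports outside $L$ are not all equal, then $j\ge1$ and $u$ stays first. If they all equal $R$, then $j=0$, and $\sigma$ has law $\nu_R^{u,L}$ whatever $r_u$ is. Her final predecessor set is $\emptyset$ if $x=u$. Otherwise it is $S_u^\sigma$ if $r_x=R$ and $\{x\}$ if $r_x\ne R$. Its law does not depend on $r_u$.

For the other players, condition also on $\sigma'$, whose law depends only on $r_u$.

*Player $w_m$.* The test in Step 5 does not use her report. If it succeeds, she is last. If it fails, we claim that nobody crosses her. Step 3 moves only $x$, who already precedes her. If Step 4 is executed, then $R=r_x$, and $r_x=r_u$ because the test fails. Hence $\sigma=\sigma'$, and all of $S_u^\sigma$ already precedes $w_m$. This proves the claim.

For the remaining players, condition also on $\sigma$, which was drawn without their reports.

*Player $w_i$ with $1\le i<m$.* Her report can affect only $j$. If $w_{i+1},\dots,w_m$ do not all report $R$, it does not affect $j$. Otherwise $j\le i$ whatever she reports. Her final predecessor set is then her predecessor set after Step 1 together with one of $\emptyset$, $\{x\}$ or $S_u^\sigma$. Which one is determined by $x$, $r_x$ and $R$, and not by $j$.

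*A player $n\in L\setminus\{u\}$.* Her report is read in Step 4 only if $n=x$. That step rearranges only the places from $w_j$ onward, which lie behind $x$ after Step 3. Her report is read in Step 5 only if she precedes $w_m$ in $\sigma'$, in which case she still does so after Step 4. That step rearranges only the places from $w_m$ onward. Neither decision changes her predecessor set. ∎

### D. Two Facts About Clocks

*Lemma 3: For $0\le k\le N-1$, every profile $R$ and every player $a$,*

$$\mathbb P(|A|>k)=\prod_{i=1}^k\frac{(M-1)(N-i)}{(M-1)(N-i)+N}\le\Big(1-\frac1M\Big)^k,\tag{7}$$

$$\mathbb P\big(\sigma_N(R,E)\in A\mid u=a\big)\le\theta.\tag{8}$$

*Proof:* The case $M=1$ is immediate, so let $M>1$. The minimum $E_u$ is exponential with rate $N$ and is independent of $u$. The $N-1$ excesses $E_n-E_u$ are independent unit exponentials, independent of $E_u$. Now $|A|-1$ counts the excesses below $(M-1)E_u$, which is exponential with rate $N/(M-1)$. Successive exponential races give (7).

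For (8), let $z$ be the last player other than $a$ to join. Fix $n\ne a$ and all clocks except $E_n$, with $E_a$ the smallest of them. Run the process with $n$ barred from joining. Let $c$ be the amount by which her clock has run down when all players other than $a$ and $n$ have joined.

The true process agrees with this one until $n$ joins. Hence, up to a null set, $\{u=a,\ z=n\}$ is the event $\{E_n>\max(c,E_a)\}$. Given this event, memorylessness shows that $E_n>ME_a$ with probability at least $e^{-(M-1)E_a}$. Integrating and summing over $n$ gives

$$\mathbb P(z\notin A\mid u=a)\ge\mathbb E\,e^{-(M-1)E_u}=\frac N{N+M-1}=1-\theta.$$

If $z\notin A$, then $z$ follows $u$, so $z=\sigma_N(R,E)$. ∎

### E. Proof of Theorem 1

**Part (b).** Fix a player $a$. If she always rates $M$ and the others always rate $1$, she is first with probability $p=M/(M+N-1)$. With these ratings exchanged, she is last with probability

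$$q=\prod_{k=1}^{N-1}\frac{kM}{kM+1}\ge1-\frac{1+\ln N}M.$$

Proposition 1 and Corollary 1 with $B=\{a\}$ give

$$\rho^*(N,M)\,(p+q)\le1.\tag{9}$$

We have $p+q>1$ whenever $M^2/(M+N-1)>1+\ln N$. The left side increases with $M$, so this holds for all $M\ge(1+\varepsilon)\sqrt{N\ln N}$ when $N$ is large.

**Part (a).** A rule restricts to smaller scales, so assume $M=\lfloor(1-\varepsilon)\sqrt{N\ln N}\rfloor$. We build a relay scheme with one player outside $L$.

*Step 1: a likely event.* Let $E_{(1)}<\dots<E_{(N)}$ be the sorted clocks. Put

$$\mathcal G=\{ME_{(M+1)}<E_{(N-1)}\},\qquad\gamma=\mathbb P(\mathcal G^c).$$

First,

$$\mathbb P\big(E_{(N-1)}\le(1-\varepsilon)\ln N\big)\le N(1-N^{\varepsilon-1})^{N-1}.$$

Second, the number of clocks below $(1-\varepsilon)(\ln N)/M$ is binomial with mean at least $(1-o(1))M/(1-\varepsilon)$. By Chernoff's bound, it is at most $M$ with probability $e^{-\Omega(M)}$. Thus $\gamma$ decays faster than every power of $N$.

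Let $e_1$ be the ordered pair of players with the smallest and largest clocks. Let $e_2$ be the pair with the second smallest and second largest clocks. On $\mathcal G$, the first member of each pair precedes the second under every profile. The assignment of clock ranks to players is uniform and independent of the sorted clocks.

*Step 2: an exactly uniform pair.* Fix $R$ and let $\sigma=\sigma(R,E)$. We select a pair $e^*=(u^*,v^*)$ that is uniform over ordered pairs of distinct players, with $u^*$ always preceding $v^*$ in $\sigma$.

Provisionally select $e_1$ on $\mathcal G$ and $(\sigma_1,\sigma_N)$ on $\mathcal G^c$. The law of this pair is $1-\gamma$ times the uniform law, plus a measure $\beta$ of mass $\gamma$.

To spread $\beta$ evenly, send mass $\beta(e)/(N(N-1))$ from each pair $e$ to each pair $e'$. Send it in two hops, through a pair that shares no player with $e$ or $e'$. Such a pair exists for $N\ge6$. For disjoint pairs $e,e''$, let $s(e,e'')$ be the total mass sent on the hop from $e$ to $e''$. These masses sum to $2\gamma$.

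The events $\mathcal G\cap\{e_1=e,\ e_2=e''\}$ are disjoint, and each has probability at least $(1-\gamma)N^{-4}\ge2\gamma$. Using extra randomness, select $e_2$ instead of $e_1$ on a part of each such event having probability $s(e,e'')$.

The resulting pair $e^*$ is exactly uniform, and $\mathbb P(e^*\ne e_1)\le3\gamma$. Hence, for every event $\mathcal E$ and every pair $e$,

$$\big|\mathbb P(\mathcal E\mid e^*=e)-\mathbb P(\mathcal E\mid e_1=e)\big|\le3\gamma N^2.\tag{10}$$

Use $(u^*,\mathcal N\setminus\{v^*\})$ as the pair in Definition 2, with the law $\nu_R^e$ of $\sigma$ given $e^*=e$ as its distribution. Condition 1 holds, and these laws average to $\mu_R$.

*Step 3: the coupling.* We use the supply–demand theorem [14]. It states that two distributions on finite sets have a coupling supported on a given relation if and only if every set has probability, under the first, at most that of its neighborhood under the second.

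Fix $e=(a,b)$ and profiles $R,R'$. Under both $\nu_R^e$ and $\nu_{R'}^e$, player $a$ precedes $b$. In particular, $b$ is never first. Condition 2 therefore follows if, for every nonempty $Q\subseteq Y=\mathcal N\setminus\{a,b\}$,

$$\nu_R^e(\sigma_1\in Q)\le\nu_{R'}^e(S_b^\sigma\cap Q\ne\emptyset).\tag{11}$$

Let $g(k)$ be the probability that a uniform $k$-subset of $Y$ meets $Q$, with $g(k)=1$ for $k\ge N-2$. For $0\le k<N-2$,

$$g(k+1)-g(k)=\binom{N-3-k}{|Q|-1}\Big/\binom{N-2}{|Q|}.$$

So the linear interpolation of $g$ is nondecreasing and concave. Also $g(0)=0$ and $g(M)\ge1/N$.

The first player always lies in $A$. Given $e_1=e$ and $|A|$, the set $A\cap Y$ is a uniform subset of $Y$ of size $\min(|A|-1,N-2)$. By (7), $|A|-1$ is stochastically dominated by a variable $G$ with $\mathbb P(G\ge k)=(1-1/M)^k$. Since $\mathbb E[G\mid G\ge1]=M$, Jensen's inequality and (10) give

$$\nu_R^e(\sigma_1\in Q)\le\mathbb E\,g(G)+3\gamma N^2\le\Big(1-\frac1M\Big)g(M)+3\gamma N^2.$$

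On $\mathcal G\cap\{e_1=e\}$, the players of clock ranks $2,\dots,M+1$ precede $b$. They form a uniform $M$-subset of $Y$. Therefore

$$\nu_{R'}^e(S_b^\sigma\cap Q\ne\emptyset)\ge(1-\gamma)g(M)-3\gamma N^2.$$

For large $N$ we have $g(M)/M\ge N^{-2}\ge7\gamma N^2$, which proves (11). Lemma 2 completes the proof. ∎

### F. Proof of Theorem 2

The upper bound in (4) is (9). For the lower bound, put $\eta=\mathbb P(A=\mathcal N)$. By symmetry, this event is independent of $u$. By (8), we have $\eta\le\theta$, and the event

$$\mathcal B_R=\{A\ne\mathcal N,\ \sigma_N(R,E)\in A\}$$

satisfies $\mathbb P(\mathcal B_R,\ u=a)\le(\theta-\eta)/N$ for every $a$. We mix three impartial rules with the following unnormalized weights.

*Rule I, of weight $1-\eta$.* Condition the clocks on $A\ne\mathcal N$ and take $(u,L)=(u,A)$. Modify $\sigma(R,E)$ by moving its last player outside $A$ to the end. Let $\nu_R^{u,L}$ be the conditional law of the result. This is a relay scheme: the last player is always outside $L$, so any coupling satisfies condition 2. Run Algorithm 1.

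*Rule II, of weight $\theta-\eta$.* Choose a player $a$ uniformly. Draw $\sigma(r_a,E)$ conditionally on $\mathcal B_{r_a}\cap\{u=a\}$, or take a fixed ordering if that event is null. Move $a$ to the front.

*Rule III, of weight $\eta/\kappa$.* Condition the clocks on $A=\mathcal N$, and use a random referee $d$ with the ordering $\sigma(r_d,E)$.

Let all players report $R$, and fix $n$ and $C$. Split the event $\{S_n^{\sigma(R,E)}=C\}$ into three parts.

- If $A\ne\mathcal N$, and either $\mathcal B_R$ fails or $n$ is no later than $u$, then Rule I preserves the predecessor set of $n$.
- If $\mathcal B_R$ holds and $n$ follows $u$, then Rule II preserves it. That rule gives each event $\mathcal B_R\cap\{u=a\}$ a weight at least equal to its probability.
- If $A=\mathcal N$, then Rule III preserves it with probability at least $\kappa$, by (3).

Thus the weighted sum of the three rules gives $\{S_n^\sigma=C\}$ mass at least $\mu_R(S_n^\sigma=C)$. The total weight is

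$$1+\theta+\frac{2\eta}{N-1}\le1+\frac{N+1}{N-1}\,\theta.$$

Normalizing and applying Proposition 1 proves (4).

For the asymptotic formula, put $y=M/(M+N)$, so that $(N+M)/(N+2M)=1/(1+y)$. Since $\theta\le y$, the lower bound is at least $1/(1+y)-O(1/N)$. If $M\le\sqrt{N\ln N}$, then $y\le\sqrt{(\ln N)/N}$, and the bound $\rho^*\le1$ suffices. Otherwise $p+q\ge1+y-O(\sqrt{(\ln N)/N})$, and we use (9). ∎

### G. Proof of Theorem 3

**Part (a).** Step 1 ignores the reports, and Step 3 uses a random referee. Consider Step 2, where $u\in A$ and $v\notin A$.

By (2), the time of $u$ is at most $E_u$, while every time outside $A$ exceeds $E_u$. So the predecessor set of $u$ is determined by $E$ and $r_v$. The time of $v$ is at least $E_v/M>ME_u$, while every time in $A$ is at most $ME_u$. So the predecessor set of $v$ is determined by $E$ and $r_u$. No other report is read, which proves impartiality.

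By symmetry, a given report is read with probability at most $2/N$. In a monotone game with $V(\mathcal N)=1$, the total marginal contribution of any group lies in $[0,1]$ in every ordering. This gives the influence bound.

Formula (7), with $M^2$ in place of $M$ and $k=N-1$, shows that $\mathbb P(E_v\le M^2E_u)=\delta$. On unanimous reports, Step 2 outputs $\sigma(R,E)$, and Step 3 preserves each predecessor set with probability at least $\kappa$. The fidelity is therefore at least

$$\frac{\kappa}{\kappa(1-\delta)+\delta}=\Big(1+\frac{N+1}{N-1}\,\delta\Big)^{-1}.$$

The estimate in (5) is trivial for $M=1$. For $M\ge2$, put $t=N/(M^2-1)$, so that $\delta=\prod_{j<N}(1+t/j)^{-1}$. If $t\le(\ln N)^{-1/2}$, then

$$\ln\delta=-t\ln N+o(1)=-\frac{N\ln N}{M^2}+o(1).$$

For larger $t$, both $\delta$ and $e^{-N\ln N/M^2}$ are $o(1)$, because $\delta$ decreases in $t$ and $N/M^2\ge3t/4$.

**Part (b).** By passing to subsequences, assume $N\ln N/M^2\to\lambda\in[0,\infty]$. The claim is trivial for $\lambda=\infty$, so let $\lambda<\infty$.

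Choose a set $B$ of size $b=\lceil\sqrt N\rceil$ and put $Z=\mathcal N\setminus B$. Let $R^+$ give constant rating $M$ to $B$ and $1$ to $Z$, and let $R^-$ do the opposite. For $1\le j\le b$, define

$$\mathcal E=\{|S^\sigma_{\mathrm{first}(Z)}|\ge j\},\qquad\mathcal E'=\{|S^\sigma_{\mathrm{last}(Z)}\cap B|\ge j\}.$$

The probability of $\mathcal E$ is the total share of $Z$ in the monotone game $V(C)=\mathbf 1\{C\cap Z\ne\emptyset,\ |C\cap B|\ge j\}$. The complement of $\mathcal E'$ is a disjoint union of events of the form $\{S_z^\sigma=C\}$.

Let the rule have fidelity $\rho$ and influence $\iota$. In $r$, let $Z$ report $R^+$ and $B$ report $R^-$. In $r'$, let everybody report $R^-$. Since $r$ differs from the unanimous report $R^+$ in $b$ places, Lemma 1 and Proposition 1 give

$$\rho\,\mu_{R^+}(\mathcal E)-b\iota\le\mathbb P_r(\mathcal E)\le\mathbb P_{r'}(\mathcal E')\le1-\rho\big(1-\mu_{R^-}(\mathcal E')\big).\tag{12}$$

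By assumption, $b\iota\to0$. Passing to a further subsequence, we are in one of two cases.

*Case $M\ge N^{0.6}$.* Here $\lambda=0$. Take $j=1$. Then $\mu_{R^+}(\mathcal E)=Mb/(Mb+N-b)\to1$. Under $R^-$, the last member of $Z$ joins at expected time at most $(1+\ln N)/M$. Hence $\mu_{R^-}(\mathcal E')\le b(1+\ln N)/M\to0$, and (12) gives $\rho\le\frac12+o(1)$.

*Case $M<N^{0.6}$.* Put $K=Mb/N$. Then $K\to\infty$ because $\lambda<\infty$, and $K=o(b)$. Fix $\xi>0$ and take $j=\lceil(\lambda+\xi)K\rceil$. We have

$$\mu_{R^+}(\mathcal E)=\prod_{i=0}^{j-1}\Big(1+\frac{N-b}{M(b-i)}\Big)^{-1}\to e^{-\lambda-\xi}.$$

Under $R^-$, all of $Z$ joins by time $(\ln N+\ln\ln N)/M$ with probability $1-o(1)$. The number of members of $B$ who join by then is binomial with mean at most $(\lambda+o(1))K$. Chebyshev's inequality gives $\mu_{R^-}(\mathcal E')\to0$. Now (12) yields $\limsup\rho\le1/(1+e^{-\lambda-\xi})$. Let $\xi\downarrow0$. ∎

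### H. Proof of Theorem 4

**Part (a).** Let $\pi$ be an initial sequence of players, and let $n,m$ lie outside it. Exchanging $n$ and $m$ is a bijection between the orderings that start with $(\pi,n)$ and those that start with $(\pi,m)$. So the conditional probabilities of joining next satisfy $\mu(n\mid\pi)\le M\mu(m\mid\pi)$. The order-dependent ratings

$$R_n(\pi)=\frac{\mu(n\mid\pi)}{\min_{m\notin\pi}\mu(m\mid\pi)}$$

lie in $[1,M]$ and generate $\mu$. Apply our rules to these ratings.

**Part (b).** The lower bound is (3). For the upper bound, note that $\mu$ concentrates on the maximizers of $\Upsilon$ as $\alpha\to\infty$. If $w_{12}=w_{21}=1$ and all other weights vanish, every maximizer has $\{1,2\}$ in the first two places. If the weights are $1$ between distinct members of $\{3,\dots,N\}$ and $0$ elsewhere, every maximizer has $\{1,2\}$ in the last two places.

Both events are disjoint unions of events of the form $\{S_n^\sigma=C\}$. Proposition 1 and Corollary 1, whose proofs do not depend on the form of the reports, give $\rho\,(2-o(1))\le1$. ∎
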